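# Optimal Rates in a Semi-Parametric Errors-in-Variables Model with Missing Responses, Unknown Error Variances and a Balanced Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slope in the fixed-design model $y_i=\xi_i\beta+g(t_i)+\epsilon_i$, $x_i=\xi_i+\mu_i$, $\xi_i=h(t_i)+v_i$, where $h$ is known and each response is observed independently with probability $q$. Zhang and Zhang stated the rate $o(n^{-1/4})$ for known error variances, under a bound on the partial sums of the $v_i$. We show that such a bound can replace knowledge of the variances. Suppose that the errors are independent with bounded unknown variances, that $g$ and $h$ have first-order Sobolev smoothness along the design, and that the $v_i$ are nondegenerate. Suppose also that, in fourth-power mean, the $v_i$ are bounded and their partial sums are at most of a given order $D\ge1$. Then the minimax rate for $\beta$ is
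$$\min\Big\{1,\ \frac{D}{\sqrt{nq}}+\frac{D^3}{n},\ \frac1{\sqrt{nq}}+\Big(\frac{D^2}{n}\Big)^{1/3}\Big\}.$$
For fixed $q$, uniform consistency is possible exactly when $D=o(n^{1/2})$, and a uniform rate $o_P(n^{-1/4})$ exactly when $D=o(n^{1/4})$. Both thresholds persist for bounded designs. If the measurement errors have known variance and bounded fourth moments, the customary bound $D=\sqrt n\log n$ gives, for fixed $q$, the minimax rate $n^{-1/2}\log n$.

*2020 Mathematics Subject Classification.* Primary 62C20; Secondary 62G20, 62D10.

*Keywords.* Semi-parametric model, Errors-in-variables, Missing responses, Balanced design, Minimax lower bound.

## 1. Introduction

This paper concerns the semi-parametric errors-in-variables (EV) model
$$y_i=\xi_i\beta+g(t_i)+\epsilon_i,\qquad x_i=\xi_i+\mu_i,\qquad 1\le i\le n,\tag{1.1}$$
with nonrandom design points $0\le t_1\le\dots\le t_n\le1$ and
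$$\xi_i=h(t_i)+v_i.\tag{1.2}$$
The function $h$ is known, whereas $\beta$, $g$ and the numbers $v_i$ are not. One observes $(t_i,x_i,\delta_i,\delta_iy_i)$, where $\delta_i\in\{0,1\}$ records whether the response is available.

Liang, Härdle and Carroll [9] corrected the profile least squares estimator for attenuation in a partially linear EV model, and Liang, Wang and Carroll [10] treated missing responses. For (1.1)–(1.2), Zhang and Zhang [18] proposed complete-case, imputation and regression surrogate estimators, and stated the strong rate $o(n^{-1/4})$ for each. Zhang and Xiao [17] considered heteroscedastic response errors. All these methods need the variance of $\mu_i$, either given or estimated from additional measurements. As is usual for fixed designs (see Härdle et al. [6]), it is also assumed in [18] that partial sums of the $v_i$ are $O(\sqrt n\log n)$.

When the variances are unknown, the slope need not be identifiable (Reiersøl [14]). One remedy uses non-normality or asymmetry of the latent covariate, as in Nghiem et al. [11]. Another, which is the closest to ours, assumes that the latent covariate is serially correlated and uses lagged measurements as instruments; see Reiersøl [13], Karni and Weissman [8] and Hansen and Lunde [5]. We assume neither a distributional shape nor a correlation at any given lag. Our class of designs allows the autocorrelation at every fixed lag to tend to zero when $D\to\infty$.

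We show that the partial-sum condition, normally a device for controlling remainder terms, itself carries information about $\beta$, and we determine how much. The minimax rate is found up to constants, jointly in the sample size, the response probability $q$ and the size $D$ of the partial sums. For fixed $q$ it changes form at $D=n^{1/4}$, $n^{2/7}$ and $n^{1/2}$. When $q\to0$, the covariates of the nonrespondents can decide whether consistent estimation is possible at all. To our knowledge, neither the rate nor these thresholds have appeared before. We also determine how far the rate for the slope in [18] can be improved when the variance is known.

Section 2 gives the assumptions, and Section 3 the estimators and theorems. Section 4 contains examples. Three lemmas are stated in Section 5, and Section 6 contains all proofs.

## 2. Assumptions

Fix $M\ge20$. The positive constants $c,c_0,C,n_0$ depend only on $M$, and $c,C$ may change from line to line. Throughout, $n\ge n_0$, $0<q\le1$ and $1\le D\le n$. For $a\in\mathbb R^n$ put $\|a\|_r=(n^{-1}\sum_i|a_i|^r)^{1/r}$. Write $V_0=0$, $V_m=\sum_{i\le m}v_i$ and $V=(V_1,\dots,V_n)$.

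**(C0)** The variables $\mu_i,\epsilon_i,\delta_i$, $1\le i\le n$, are mutually independent, and

(i) $E\mu_i=E\epsilon_i=0$, $E\mu_i^2\le M^2$ and $E\epsilon_i^2\le M^2$;

(ii) $P(\delta_i=1)=q$.

**(C1)** The design satisfies

(i) $\|v\|_2\ge1/M$ and $\|v\|_4\le M$;

(ii) $\|V\|_4\le MD$.

**(C2)** $|\beta|\le M$, and for $\phi=g$ and $\phi=h$,
$$\max_i|\phi(t_i)|\le M,\qquad n\sum_{i<n}\{\phi(t_{i+1})-\phi(t_i)\}^2\le M^2 .$$

Let $\mathcal P$ be the class of models satisfying (C0)–(C2). The lower bounds hold on three subclasses. In each of them $t_i=i/n$ and $h=0$.

- In $\mathcal G$, each of the two error sequences is i.i.d. normal, with an unknown variance in $[1,3]$.
- In $\mathcal B$, we have $g=0$, $\max|v_i|\le1$ and $\max|V_m|\le MD$. The errors are bounded by 2. Their unknown variances do not depend on $i$, although their laws may, as in [18].
- In $\mathcal N$, the errors are standard normal, $\max|v_i|\le1$, $\max|V_m|\le MD$, and $g$ is $2\pi$-Lipschitz.

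Estimators may depend on $n,q,D,M$ and $h$. A *complete-case estimator* uses the data only through $(t_i,\delta_i,\delta_ix_i,\delta_iy_i)$, $1\le i\le n$.

**Remark 2.1.** For a suitable $M$, condition (C2) holds for Lipschitz functions if $\sum(t_{i+1}-t_i)^2=O(1/n)$. It holds for absolutely continuous functions with square-integrable derivative if $\max(t_{i+1}-t_i)=O(1/n)$. Unlike [18], we require a common response probability, and we prescribe neither $E\mu_i^2$ nor $E\epsilon_i^2$.

**Remark 2.2.** Condition (A1)(ii) of [18] bounds the partial sums along a permutation that is left unspecified. It cannot hold for all permutations. Listing the positive terms first, or the negative terms first, would give $\sum|v_i|=O(\sqrt n\log n)$, which contradicts the accompanying assumptions $\max|v_i|=O(1)$ and $\lim n^{-1}\sum v_i^2>0$. Requiring it for just some permutation admits $v_i=t_i-1/2$ with $t_i=i/n$, and then $\beta$ is confounded with $g$. We therefore take partial sums in the order of the $t_i$. Read in this way, (A1) of [18] implies (C1) with $D=\sqrt n\log n$ and some $M$.

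## 3. Main Results

Put $u_i=x_i-h(t_i)$ and $f_i=g(t_i)+\beta h(t_i)$. Then
$$u_i=v_i+\mu_i,\qquad y_i=\beta v_i+f_i+\epsilon_i.\tag{3.1}$$
Let $\ell\le n/4$ be a positive integer. For $0\le m\le n-2\ell$, let $\psi_m\in\mathbb R^n$ equal $1$ on $\{m+1,\dots,m+\ell\}$, equal $-1$ on $\{m+\ell+1,\dots,m+2\ell\}$, and vanish elsewhere. Define
$$K=\frac1{2\ell}\sum_m\psi_m\psi_m^{\top},\qquad w_i=K_{ii}=\frac{\min(i,\,2\ell,\,n+1-i)}{2\ell},\qquad A=\operatorname{diag}(w)-K,\qquad z=Au .$$
The matrix $A$ has zero diagonal, so $z_i$ is independent of the errors of the $i$th observation. On the other hand, (C1)(ii) makes $v^\top Kv$ small compared with $n$ when $\ell$ is much larger than $D^2$. Thus $v^\top Av$ is close to $\sum w_iv_i^2$.

This suggests two estimators. The first uses $z$ as an instrument. The second uses it to estimate $\sum w_iv_i^2$ from all $n$ covariates:
$$\hat\beta_1=\frac{\sum\delta_iz_iy_i}{\sum\delta_iz_iu_i},\qquad \ell=\ell_1=\lceil32M^4D^2\rceil,\tag{3.2}$$
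$$\hat\beta_2=\frac{\sum\delta_iw_iu_iy_i}{q\sum z_iu_i},\qquad \ell=\ell_2=\lceil(nD^4)^{1/3}\rceil.\tag{3.3}$$
Put $\gamma=1/(64M^8)$. When $E\mu_i^2=\Xi^2$ is known, we also use
$$\hat\beta_0=\frac{\sum\delta_iw_iu_iy_i}{\sum\delta_iw_i(u_i^2-\Xi^2)},\qquad \ell=\lfloor\gamma n\rfloor.\tag{3.4}$$
Each ratio is truncated to $[-M,M]$, and is set to 0 if it is undefined.

Centring at a known $h$ follows Robins et al. [15], and deleting the diagonal is the jackknife device of Angrist et al. [1]. The denominator of (3.3) is related to methods for separating a random walk from additive noise (Zhang et al. [19], Cai et al. [2]).

Set
$$r_1=\frac D{\sqrt{nq}}+\frac{D^3}n,\qquad r_2=\frac1{\sqrt{nq}}+\Big(\frac{D^2}n\Big)^{1/3},\qquad R=R(n,q,D)=\min(1,r_1,r_2).$$
Let $\hat\beta=\hat\beta_1$ if $r_1\le r_2$, and $\hat\beta=\hat\beta_2$ otherwise.

**Theorem 3.1.** *Under (C0)–(C2), $E(\hat\beta_j-\beta)^2\le C\min(1,r_j^2)$ for $j=1,2$. Hence $E(\hat\beta-\beta)^2\le CR^2$.*

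**Theorem 3.2.** *Every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal G}P(|\tilde\beta-\beta|\ge cR)\ge1/8 .$$
*Thus $R$ is the minimax rate on both $\mathcal G$ and $\mathcal P$.*

The proof of Theorem 3.2 uses unbounded designs. The next theorem treats bounded designs with a uniform bound on the partial sums, which is the kind of design considered in [18].

**Theorem 3.3.** *(a) Every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal B}P\big(|\tilde\beta-\beta|\ge c\min\{1,D/\sqrt n\}\big)\ge1/8.$$
*(b) Every complete-case estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal B}P\big(|\tilde\beta-\beta|\ge c\min\{1,D/(q\sqrt n)\}\big)\ge1/8.$$

**Theorem 3.4.** *Let $R_0=\min\{1,(nq)^{-1/2}+D/n\}$.*

*(a) If (C0)–(C2) hold, $E\mu_i^2=\Xi^2$ is known and $E\mu_i^4\le M^4$, then $E(\hat\beta_0-\beta)^2\le CR_0^2$.*

*(b) Every estimator $\tilde\beta$ satisfies $\sup_{\mathcal N}P(|\tilde\beta-\beta|\ge cR_0)\ge1/8$.*

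Theorems 3.1–3.3 immediately give the following thresholds.

**Corollary 3.5.** *Let $D=D_n$ and $q=q_n$.*

*(a) A uniformly consistent estimator on $\mathcal P$ exists if and only if $nq_n\to\infty$ and $D_n=o(n^{1/2})$.*

*(b) Let $q$ be fixed and $\mathcal B\subset\mathcal C\subset\mathcal P$. Uniform consistency on $\mathcal C$ is possible if and only if $D_n=o(n^{1/2})$. The rate $o_P(n^{-1/4})$ is attainable uniformly on $\mathcal C$ if and only if $D_n=o(n^{1/4})$.*

For strong rates, consider one infinite sequence of observations with fixed $\beta,g,h,q$, and a nondecreasing sequence $D_n$. Call the model *admissible* if, for all large $k$, its first $2^k$ observations, arranged in the order of the $t_i$, satisfy (C0)–(C2) with $D=D_{2^k}$.

**Corollary 3.6.** *At time $n$, compute the estimators from the first $2^{\lfloor\log_2n\rfloor}$ observations.*

*(a) In every admissible model, $\hat\beta-\beta=o(R(n,q,D_n)\log n)$ a.s. This is $o(n^{-1/4})$ if $D_n=O(n^{1/4}/\log n)$.*

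*(b) Let $D_n=\sqrt n\log n$. In every admissible model satisfying the additional assumptions of Theorem 3.4(a), $\hat\beta_0-\beta=O(n^{-1/2}\log n)$ a.s.*

*(c) Let $D_n=\sqrt n\log n$. With unknown variances, no sequence of estimators is strongly consistent in all admissible models.*

**Remark 3.7.** We treat only the slope, and we do not adapt to an unknown $D$. For bounded designs with Lipschitz $g$ and fixed $q$, the theorems give the exact rate when $D\le n^{1/4}$, and both thresholds of Corollary 3.5(b). They do not determine the rate on that smaller class for $n^{1/4}\ll D\ll n^{1/2}$.

## 4. Examples

Table 1 lists the rates for fixed $q$.

**Table 1.** Minimax rates for $\beta$ under (C0)–(C2).

| Size of the partial sums | Unknown variances | Attained by | Known $E\mu_i^2$, bounded $E\mu_i^4$ |
|---|---|---|---|
| $1\le D\le n^{1/4}$ | $D/\sqrt n$ | $\hat\beta_1$ | $n^{-1/2}$ |
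| $n^{1/4}\le D\le n^{2/7}$ | $D^3/n$ | $\hat\beta_1$ | $n^{-1/2}$ |
| $n^{2/7}\le D\le n^{1/2}$ | $(D^2/n)^{1/3}$ | $\hat\beta_2$ | $n^{-1/2}$ |
| $n^{1/2}\le D\le n$ | $1$ | a constant | $D/n$ |

(i) Take $D=\sqrt n\log n$ as in [18], with $q$ fixed. With known variance the optimal rate is $n^{-1/2}\log n$. The logarithm cannot be removed, even for normal errors and Lipschitz $g$.

(ii) Take $v_i=\sin i$, which is the simulation design of [18] without its factor $n^{-1/3}$. Then $D=1$, and the rate is $(nq)^{-1/2}$ for $nq\ge1$. Unknown and unequal variances cost only a constant factor. The same holds for every $\pm1$ design that is balanced within consecutive blocks of bounded length.

(iii) Take $D=1$ and $q=n^{-1/2}$. No complete-case estimator is uniformly consistent on $\mathcal B$. Yet $\hat\beta$ attains $(nq)^{-1/2}=n^{-1/4}$, the rate one would have if the $\xi_i$ and $g$ were known.

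## 5. Preliminary Lemmas

In the first two lemmas, (C0)–(C2) hold and $1\le\ell\le\gamma n$. Put $s=n^{-1}\sum w_iv_i^2$.

**Lemma 5.1.**

*(a) $s\ge3/(4M^2)$ and $0\le n^{-1}v^\top Kv\le8M^2D^2/\ell$. In particular, $n^{-1}v^\top Av\ge1/(2M^2)$ if $\ell\ge\ell_1$.*

*(b) $|n^{-1}\sum w_iv_if_i|\le CD/\sqrt{n\ell}$ and $|n^{-1}v^\top Kf|\le CD\ell/n$.*

*(c) $\|Av\|_4\le CD$ and $\|Af\|_2\le C(1+\ell^2/n)$.*

**Lemma 5.2.** *Let $(a,e)$ be $(v,\mu)$ or $(f,\epsilon-\beta\mu)$, and put $T=(nq)^{-1}\sum\delta_iz_i(a_i+e_i)$. Then*
$$ET=n^{-1}v^\top Aa,\qquad \operatorname{Var}T\le C(\ell+D^2+\|Aa\|_2^2)/(nq).$$

The last lemma is a form of Le Cam's method for two mixtures; see Tsybakov [16, Chapter 2].

**Lemma 5.3.** *Consider two priors on models. Suppose that the slope is constant under each prior, and that its two values differ by $\eta>0$. Suppose that each prior gives mass at least $7/8$ to a class $\mathcal C$, and that the two mixture laws of the data are within total variation distance $1/2$. Then every estimator based on these data satisfies $\sup_{\mathcal C}P(|\tilde\beta-\beta|\ge\eta/2)\ge1/8$.*

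We also use three standard facts from [16, Section 2.4]. Total variation is at most $\sqrt{\mathrm{KL}/2}$, where KL is the Kullback–Leibler divergence. It is also at most the Hellinger distance $\{\int(\sqrt{p_1}-\sqrt{p_0})^2\}^{1/2}$. The squared Hellinger distance is subadditive over products.

## 6. Proof of Main Results and Lemmas

Let $\tilde\beta$ be a ratio $U/S$ truncated to $[-M,M]$, where $ES\ge1/(2M^2)$. On $\{S\ge ES/2\}$ its error is at most $4M^2|U-\beta S|$, and elsewhere it is at most $2M$. Chebyshev's inequality therefore gives
$$E(\tilde\beta-\beta)^2\le C\{E(U-\beta S)^2+\operatorname{Var}S\}.\tag{6.1}$$

**Proof of Theorem 3.1.** Choose $c_0$ so small that $D^2\le c_0n$ implies $\ell_1\le\ell_2\le\gamma n$. If $D^2>c_0n$, then $r_1,r_2\ge c$ and the result follows from truncation. So assume $D^2\le c_0n$.

*Step 1. The estimator $\hat\beta_1$.* We may assume $r_1\le1$. Then $D^3\le n$, so $\ell_1^2/n\le CD$ and $\|Af\|_2\le CD$. Let $U$ and $S$ be the numerator and denominator of (3.2), divided by $nq$. By (3.1), $S$ and $U-\beta S$ are the two statistics of Lemma 5.2. Both variances are therefore at most $CD^2/(nq)$. Lemma 5.1 gives $ES\ge1/(2M^2)$ and
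$$|E(U-\beta S)|=|n^{-1}v^\top Af|\le C(n^{-1/2}+D^3/n).$$
Now apply (6.1).

*Step 2. The estimator $\hat\beta_2$.* Let $U=(nq)^{-1}\sum\delta_iw_iu_iy_i$ and $S=n^{-1}\sum z_iu_i$. Independence and (C1)(i) give
$$EU=\beta s+\frac1n\sum w_iv_if_i,\qquad \operatorname{Var}U\le\frac1{n^2q}\sum Eu_i^2\,Ey_i^2\le\frac C{nq}.\tag{6.2}$$
Lemma 5.2, applied with $q=1$, gives $ES=s-n^{-1}v^\top Kv\ge1/(2M^2)$ and $\operatorname{Var}S\le C\ell_2/n$. By Lemma 5.1, the right side of (6.1) is at most
$$C\Big(\frac1{nq}+\frac{\ell_2}n+\frac{D^4}{\ell_2^2}+\frac{D^2}{n\ell_2}\Big)\le Cr_2^2 .\qquad\blacksquare$$

**Proof of Theorem 3.2.** Define
$$\eta_*=\min\{1,(nq)^{-1/2}\},\qquad \eta_0=\min\Big\{1,\Big(\frac{D^2}n\Big)^{1/3},\frac D{\sqrt{nq}}\Big\},\qquad \eta_1=\min\Big\{1,\Big(\frac{D^2}n\Big)^{1/3},\frac{D^3}n\Big\}.$$
Since $R\le\eta_*+\eta_0+\eta_1$, it suffices to prove the theorem with each of these three numbers in place of $R$.

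*Step 1. The bound $\eta_*$.* Take $v_i=(-1)^i$, $g=0$ and standard normal errors. The divergence between the models with $\beta=0$ and $\beta=\eta_*$ is $nq\eta_*^2/2\le1/2$. Hence Lemma 5.3 applies.

*Step 2. Two Gaussian priors.* We move a variance $\eta$ from the measurement errors into the design at all but the lowest frequencies, where (C1)(ii) forbids it. To obtain $\eta_1$, we also use $g$ to cancel the effect on the responses at the frequencies where variance was moved.

For $0\le k<n$ let $\rho_k=\min(k,n-k)/n$. For a real sequence $a=(a_k)$ depending only on $\rho_k$, let $[a]$ be the symmetric circulant matrix
$$[a]_{ij}=n^{-1}\sum_ka_k\cos\{2\pi k(i-j)/n\}.$$
Its eigenvalues are the $a_k$, and $[a][b]=[ab]$, where operations on sequences are termwise. We say that a centred normal vector has *spectrum* $a$ if its covariance matrix is $[a]$. For $b>0$ we shall use
$$\#\{k\ne0:\rho_k\le b\}\le2nb,\qquad \frac1n\sum_{k\ne0}\min(b^2,\rho_k^{-2})\le2\int_0^\infty\min(b^2,r^{-2})\,dr=4b.\tag{6.3}$$

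Fix $\kappa\in\{0,1\}$ and $0<\eta\le\eta_\kappa$. Put $L=8D^2$ and
$$F_k=\min(1,L^2\rho_k^2),\qquad H_k=\mathbf 1\{L\rho_k>\eta\},$$
$$J=-\frac{\kappa\eta H(1-F)}{F+\eta},\qquad G=\frac{\kappa\eta^2H(1-F)^2}{F+\eta}.$$
Write $\mathbf g=(g_1,\dots,g_n)$ for the values $g(t_i)$, and extend them to $[0,1]$ piecewise linearly.

- Under prior 0, $\beta=1+\eta$, $E\mu_i^2=1+\eta$ and $E\epsilon_i^2=1$. The vectors $v$ and $\mathbf g$ are independent, with spectra $F$ and $G+\kappa\eta^2H(1-F)$.
- Under prior 1, $\beta=1$, $E\mu_i^2=1$ and $E\epsilon_i^2=1+\eta+\eta^2$. The vector $v$ has spectrum $F+\eta H$, and $\mathbf g=[J]v$.

In both cases the errors are normal and independent of $(v,\mathbf g)$. Under prior 1, $\mathbf g$ has spectrum $G$ and $\operatorname{Cov}(v,\mathbf g)=[-\kappa\eta H(1-F)]$.

*Step 3. Both priors concentrate on $\mathcal G$.* Let $a$ be the spectrum of $v$ under either prior. Then $a_0=0$ and $F\le a\le F+\eta H\le2$. In particular, $E\|v\|_4^4\le12$.

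By (6.3), $E\|v\|_2^2\ge1-1/n-2/L\ge1/2$. Also $\operatorname{Var}\|v\|_2^2=2n^{-2}\sum a_k^2\le8/n$. Thus $P(\|v\|_2^2<1/4)\le128/n$.

Next, $\sin(\pi\rho_k)\ge2\rho_k$ and $H_k\rho_k^{-2}\le\min(L^2/\eta^2,\rho_k^{-2})$. So (6.3) gives
$$EV_m^2=\frac1n\sum_{k\ne0}a_k\frac{\sin^2(\pi mk/n)}{\sin^2(\pi k/n)}\le\frac1{4n}\sum_{k\ne0}\frac{F_k+\eta H_k}{\rho_k^2}\le\frac14\Big(4L+\eta\,\frac{4L}\eta\Big)=16D^2.$$
It follows that $E\|V\|_4^4\le768D^4$.

Under either prior, the spectrum of $\mathbf g$ vanishes unless $0<L\rho_k<1$, and there it is at most $2\kappa\eta^2/(L^2\rho_k^2)$. Taking cyclic differences multiplies a spectrum by $4\sin^2(\pi\rho_k)\le4\pi^2\rho_k^2$. Hence
$$E\Big[n\sum_{i<n}(g_{i+1}-g_i)^2\Big]\le n\cdot\frac{2n}L\cdot\frac{8\pi^2\kappa\eta^2}{L^2}\le\frac{\kappa n^2\eta^2}{D^6}\le1.$$
The last inequality uses $\eta\le D^3/n$ when $\kappa=1$. Moreover $\sum g_i=0$ a.s., because the spectrum vanishes at $k=0$. Therefore
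$$\max_i|g_i|\le\sum_{i<n}|g_{i+1}-g_i|\le\Big\{n\sum_{i<n}(g_{i+1}-g_i)^2\Big\}^{1/2}.$$
By Markov's inequality, each prior gives the complement of $\mathcal G$ mass at most
$$128/n+780/M^4+1/M^2\le1/8.$$

*Step 4. The mixtures are close.* Under each mixture, $(x,y)$ is centred normal and its covariance matrix has circulant blocks. Subtract the blocks under prior 0 from those under prior 1. The differences are $[d^{xx}]$, $[d^{xy}]$ and $[d^{yy}]$, where
$$\begin{aligned}
d^{xx}&=-\eta(1-H),\\
d^{xy}&=F+\eta H-\kappa\eta H(1-F)-(1+\eta)F\\
&=-\eta(1-H)F+(1-\kappa)\eta H(1-F),\\
d^{yy}&=F+\eta H-2\kappa\eta H(1-F)+\eta+\eta^2-(1+\eta)^2F-\kappa\eta^2H(1-F)\\
&=-\eta(1-H)+(2\eta+\eta^2)(1-F)(1-\kappa H).
\end{aligned}$$
All three sequences are bounded in absolute value by $4\eta$, and they vanish when $L\rho_k>1$. The first vanishes whenever $L\rho_k>\eta$. If $\kappa=1$, so do the other two.

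Condition on $\delta=(\delta_i)$, which has the same law under both mixtures. Let $\Sigma_0,\Sigma_1$ be the covariance matrices of the observed coordinates, and let $\Delta=\Sigma_1-\Sigma_0$. All eigenvalues of $\Sigma_0$ and $\Sigma_1$ are at least 1, since all error variances are. The sum of the two conditional divergences is therefore
$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\tfrac12\sum_{i,j}\Delta_{ij}^2 .$$
An entry of the full covariance matrix that involves a response is retained with probability at most $q$. Averaging over $\delta$ and using (6.3), we obtain
$$\mathrm{KL}\le\frac12\sum_k\big\{(d_k^{xx})^2+2q(d_k^{xy})^2+q(d_k^{yy})^2\big\}\le C\Big\{\eta^2+\frac{n\eta^3}{D^2}+(1-\kappa)\frac{nq\eta^2}{D^2}\Big\}.$$
For $\eta=c\eta_\kappa$ with $c$ small, this is at most $1/2$. Lemma 5.3 now gives the bounds $\eta_0$ and $\eta_1$. $\blacksquare$

**Proof of Theorem 3.3.** We prove (b) first.

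*Step 1. A prior on balanced signs.* Let $b_0$ be the largest even integer not exceeding $\min(2D^2,n)$. Divide the first $2\lfloor n/2\rfloor$ indices into consecutive blocks with even lengths in $[b_0,2b_0)$. There are at most $n/D^2+2$ blocks.

For signs $\sigma\in\{-1,1\}^b$ on a block of length $b$, write $W_m=\sum_{i\le m}\sigma_i$ and
$$\Gamma=\{W_b=0,\ \max_m|W_m|\le2\sqrt b\}.$$
Under the prior, the blocks are independent and each is uniform on its set $\Gamma$. If $n$ is odd, $\sigma_n$ is an independent fair sign. All partial sums of the full sequence are then at most $4D+1$ in absolute value.

For the rest of this step, $P$ and $E$ refer to independent fair signs on one block. Put $j=\lceil2\sqrt b\rceil$. The reflection principle gives
$$P\big(\max_mW_m\ge j\mid W_b=0\big)=\binom b{b/2+j}\Big/\binom b{b/2}\le e^{-j^2/b}\le e^{-4}.$$
Indeed, the ratio is zero if $j>b/2$, and otherwise equals $\prod_{i=1}^j\{1-j/(b/2+i)\}$. Thus $P(\Gamma\mid W_b=0)\ge1/2$, and the prior density $\Phi=\mathbf 1_\Gamma/P(\Gamma)$ satisfies
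$$\Phi\le2\cdot\mathbf 1\{W_b=0\}/P(W_b=0).$$

Expand $\Phi(\sigma)=\sum_I\alpha_I\prod_{i\in I}\sigma_i$ over the subsets $I$ of the block. Then $\alpha_\emptyset=1$. Since $\Phi(-\sigma)=\Phi(\sigma)$, we have $\alpha_I=0$ for $|I|=1$. Obtain $\sigma'$ from $\sigma$ by reversing each sign independently with probability $3/8$, so that $E\sigma_i\sigma_i'=1/4$, and let $W_b'$ be its sum. The usual noise-stability identity (O'Donnell [12, Chapter 2]) gives
$$\sum_I\alpha_I^24^{-|I|}=E\,\Phi(\sigma)\Phi(\sigma')\le\frac{4P(W_b'=0\mid W_b=0)}{P(W_b=0)}\le C.\tag{6.4}$$
For the last inequality, note that $P(W_b=0)\ge cb^{-1/2}$. The conditional probability is the chance that two independent $\mathrm{Bin}(b/2,3/8)$ variables coincide, which is at most $Cb^{-1/2}$.

*Step 2. The observations.* Let $|\theta|\le1$. Given the signs, let all $x_i,y_i$ be independent and $\{-1,1\}$-valued, with means $e^{-\theta}\sigma_i/8$ and $e^{\theta}\sigma_i/8$, respectively. This is model (1.1) with
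$$v_i=e^{-\theta}\sigma_i/8,\qquad\beta=e^{2\theta},\qquad g=h=0.$$
The error variances are $1-e^{-2\theta}/64$ and $1-e^{2\theta}/64$. For $0\le\theta\le1/2$, the model belongs to $\mathcal B$.

Let $Q$ be the law of $(\delta,\delta x,\delta y)$ when $\delta$ is Bernoulli$(q)$ and, independently, $(x,y)$ has mass function $(1+xy/64)/4$. This law does not depend on $\theta$. Given $\sigma_i$, the $i$th complete-case observation has density $1+\sigma_i\lambda_i(\theta)$ with respect to $Q$, where
$$\lambda_i(\theta)=\delta_i\,\frac{e^{-\theta}x_i+e^\theta y_i}{8(1+x_iy_i/64)}.$$
For $|\theta|\le1$, the variable $\lambda_i$ and all its derivatives in $\theta$ have $Q$-mean zero and absolute value at most $0.4\,\delta_i$. The mixture density of one block with respect to $Q^{\otimes b}$ is
$$p_\theta=\sum_I\alpha_I\prod_{i\in I}\lambda_i(\theta)>0.$$
Write $E_Q$ for expectation under $Q^{\otimes b}$. Terms belonging to different sets $I$ are orthogonal, and they remain so after differentiation. Hence (6.4) gives, for $0\le j\le3$ and $|\theta|\le1$,
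$$E_Q\{\partial_\theta^j(p_\theta-1)\}^2\le\sum_{|I|\ge2}\alpha_I^2\,|I|^{2j}(0.16\,q)^{|I|}\le Cq^2.\tag{6.5}$$

*Step 3. The information in a block is $O(q^2)$, whatever its length.* The density $p_\theta$ can be very small, so (6.5) does not directly bound the Fisher information. We use the argument behind Glaeser's inequality [4]. Let
$$Z=\sup_{|\theta|\le1}(|p_\theta'|+|p_\theta''|).$$
The inequality $\sup|\phi|\le\int_{-1}^1(|\phi|+|\phi'|)$ and (6.5) give $E_QZ^2\le Cq^2$.

Let $|\theta|\le1/2$. If $Z>0$, put $\tau=-p_\theta'/(2Z)$, so that $|\tau|\le1/2$. Taylor's formula gives
$$0\le p_{\theta+\tau}\le p_\theta+\tau p_\theta'+\tfrac12\tau^2Z=p_\theta-\frac{3(p_\theta')^2}{8Z}.$$
Thus $(p_\theta')^2\le3Zp_\theta$, and this also holds if $Z=0$. Separating the events $p_\theta\ge1/2$ and $p_\theta<1/2$, we find
$$E_Q\frac{(p_\theta')^2}{p_\theta}\le2E_QZ^2+3E_Q\big[Z\,\mathbf 1\{p_\theta<\tfrac12\}\big]\le2E_QZ^2+6E_Q\big[Z|p_\theta-1|\big]\le Cq^2.$$
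The last step uses the Cauchy–Schwarz inequality and (6.5). Consequently, for $0<\eta\le1/2$,
$$E_Q(\sqrt{p_\eta}-\sqrt{p_0})^2\le\frac\eta4\int_0^\eta E_Q\frac{(p_\theta')^2}{p_\theta}\,d\theta\le Cq^2\eta^2.$$

The blocks are independent, and a leftover observation has law $Q$ for every $\theta$. So the squared Hellinger distance between the two full mixtures is at most $Cq^2\eta^2(n/D^2+2)$. This is at most $1/4$ for $\eta=c\min\{1,D/(q\sqrt n)\}$. The two slopes differ by $e^{2\eta}-1\ge2\eta$, and Lemma 5.3 proves (b).

For (a), use the same construction with $q=1$, so that the complete cases form the whole sample. Deleting responses independently afterwards cannot increase the total variation distance. $\blacksquare$

**Proof of Theorem 3.4.** (a) Let $U$ and $S$ be the numerator and denominator of (3.4), divided by $nq$. Then $ES=s$, and the fourth-moment bounds give $\operatorname{Var}S\le C/(nq)$. Formula (6.2) holds for the present $\ell$ as well. Together with Lemma 5.1(b) it gives
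$$|E(U-\beta S)|\le CD/n,\qquad\operatorname{Var}(U-\beta S)\le C/(nq).\tag{6.6}$$
Now apply (6.1).

(b) Step 1 in the proof of Theorem 3.2 uses models in $\mathcal N$, so it gives the bound $\min\{1,(nq)^{-1/2}\}$. For the bound $D/n$, let $b=\max(4,\lfloor D\rfloor)$ and $v_i=\sin(2\pi i/b)$. Over a full period the $v_i$ have sum zero and mean square $1/2$. Hence $\max|V_m|\le b\le4D$ and $\|v\|_2^2\ge1/4$. The two choices
$$\beta=0,\quad g=0\qquad\text{and}\qquad\beta=\frac bn,\quad g(t)=-\frac bn\sin\frac{2\pi nt}b$$
define models in $\mathcal N$ under which the data have the same law. Since $b\ge D/2$, Lemma 5.3 finishes the proof. $\blacksquare$

**Proof of Corollary 3.6.** (a) Let $\hat\beta^{(k)}$ be the estimator based on $2^k$ observations, and let $R^{(k)}=R(2^k,q,D_{2^k})$. By Theorem 3.1, the series
$$\sum_k(\hat\beta^{(k)}-\beta)^2/(kR^{(k)})^2$$
has finite expectation. Its terms therefore tend to zero a.s. For $2^k\le n<2^{k+1}$ we have $R^{(k)}\le2R(n,q,D_n)$, which proves (a).

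(b) Apply the same argument to $S-ES$ and to $U-\beta S-E(U-\beta S)$ in the proof of Theorem 3.4(a). Both are $o(k2^{-k/2})$ a.s. The result follows from (6.6) and $ES\ge3/(4M^2)$.

(c) Fix any sequence $(t_i)$. Use the observations of Step 2 in the proof of Theorem 3.3, now with an infinite sequence of independent fair signs. By Hoeffding's inequality [7] and the Borel–Cantelli lemma, almost every sign sequence satisfies $\max_{m\le n}|V_m|=O(\sqrt{n\log n})$ after the first $n$ points are sorted. It thus gives an admissible model for both $\theta=0$ and $\theta=1/2$.

Under either mixture, the pairs $(x_i,y_i)$ are i.i.d. with mass function $(1+xy/64)/4$. An estimator that is strongly consistent in all admissible models would therefore converge a.s. both to $1$ and to $e$ under the same law. This is impossible. $\blacksquare$

**Proof of Lemma 5.1.** We have
$$\psi_m^\top v=2V_{m+\ell}-V_m-V_{m+2\ell},\qquad \psi_m^\top f=-\sum_{j=1}^\ell\sum_{k=0}^{\ell-1}(f_{m+j+k+1}-f_{m+j+k}).$$
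By (C2), $\max|f_i|\le C$ and $\sum_{i<n}(f_{i+1}-f_i)^2\le C/n$. Minkowski's inequality now gives
$$\Big(\sum_m|\psi_m^\top v|^r\Big)^{1/r}\le4MDn^{1/r}\quad(r=2,4),\qquad\Big(\sum_m|\psi_m^\top f|^2\Big)^{1/2}\le\frac{C\ell^2}{\sqrt n}.\tag{6.7}$$

(a) All $w_i$ lie in $[0,1]$, and at most $4\ell$ of them differ from 1. By the Cauchy–Schwarz inequality,
$$s\ge M^{-2}-M^2\sqrt{4\ell/n}\ge3/(4M^2).$$
The bound on $v^\top Kv=(2\ell)^{-1}\sum_m(\psi_m^\top v)^2$ follows from (6.7).

(b) The bound on $v^\top Kf$ follows from (6.7) and the Cauchy–Schwarz inequality. Next, put $a_i=w_if_i$ and $a_{n+1}=w_{n+1}=0$. The sequence $w$ has at most $4\ell$ nonzero increments, each of size $1/(2\ell)$. Hence $\sum_{i\le n}(a_i-a_{i+1})^2\le C/\ell$. Summation by parts gives
$$\Big|\sum_iv_ia_i\Big|=\Big|\sum_iV_i(a_i-a_{i+1})\Big|\le CD\sqrt{n/\ell}.$$

(c) Each $\psi_m$ has $2\ell$ nonzero entries, and each index lies in the support of at most $2\ell$ of the $\psi_m$. By Jensen's inequality,
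$$\sum_i|(Ka)_i|^r\le\sum_m|\psi_m^\top a|^r$$
for every $a\in\mathbb R^n$ and $r\ge1$. Combine this with (6.7) and $|(Aa)_i|\le|a_i|+|(Ka)_i|$. $\blacksquare$

**Proof of Lemma 5.2.** Let $\zeta_i=\delta_i(a_i+e_i)-qa_i$. The pairs $(\mu_i,\zeta_i)$ are independent and centred, and $E\zeta_i^2\le Cq(1+a_i^2)$. Also $\|a\|_4\le C$. Since $A$ is symmetric,
$$nqT=q\,v^\top Aa+q\,\mu^\top Aa+(Av)^\top\zeta+\mu^\top A\zeta.$$
The last three terms have mean zero, the final one because $A$ has zero diagonal. By Lemma 5.1(c) and the Cauchy–Schwarz inequality,
$$E(q\,\mu^\top Aa)^2\le Cq^2n\|Aa\|_2^2,\qquad E\{(Av)^\top\zeta\}^2\le Cq\sum_i(Av)_i^2(1+a_i^2)\le CqnD^2.$$
The variables $\mu_i\zeta_j+\mu_j\zeta_i$, $i<j$, are orthogonal, as in any degenerate quadratic form (see de Jong [3]). Moreover $|A_{ij}|\le1$, and $A_{ij}=0$ for $|i-j|\ge2\ell$. Thus
$$E(\mu^\top A\zeta)^2\le2\sum_{i\ne j}A_{ij}^2\,E\mu_i^2\,E\zeta_j^2\le Cqn\ell.$$
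Adding the three bounds and dividing by $(nq)^2$ proves the lemma. $\blacksquare$

**Proof of Lemma 5.3.** Let $\beta^{(0)},\beta^{(1)}$ be the two slopes. The events $\{|\tilde\beta-\beta^{(j)}|\ge\eta/2\}$, $j=0,1$, cover the sample space. Their probabilities under the respective mixtures therefore sum to at least $1/2$, and one of them is at least $1/4$. Models outside $\mathcal C$ contribute at most $1/8$ to that probability. $\blacksquare$
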